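\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fs}{f^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\EndProof}{\hfill\rule{1.5ex}{1.5ex}\medskip}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}

\title{The Implementable Conjugate Epi-Projection Algorithm of Convex
Optimization: Sublinear Convergence in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate epi-projection algorithm minimizes a convex function by
projecting an estimate of the optimum onto the epigraph of the conjugate
function. With exact projections it converges superlinearly. Its implementable
version, the separating plane algorithm, projects onto an inner polyhedral
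approximation of the epigraph and revises the estimate whenever a better
function value appears. We ask whether these immediate revisions help, and find
that they can slow the algorithm down exponentially. In the plane the worst-case
number of subgradient calls for accuracy $\eps$ is $\Theta(\eps^{-1/2})$, and on
some functions the convergence is not even linear. In every fixed dimension
$n\ge2$ this number lies between constant multiples of
$\eps^{-(1-2^{-\lfloor n/2\rfloor})}$ and $\eps^{-1}\log^{n+1}(2/\eps)$, so its
exponent tends to~$1$ as $n$ grows. For unrestricted dimension it is
$\Theta(\eps^{-2})$. If small improvements of the estimate are ignored,
polylogarithmically many calls suffice in every fixed dimension.
\end{abstract}

\section*{Introduction}

Let $f$ be a finite convex function on $E=\R^n$, given by an oracle which
returns the value and one subgradient at any point. Solving the problem
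\begin{equation}\label{cop}
\min_{x\in E}f(x)=f_\star
\end{equation}
amounts to computing $\fs(0)=-f_\star$, that is, to finding where the vertical
axis enters the epigraph of the conjugate function $\fs$. The conceptual
algorithm of Nurminski \cite{N18} keeps a lower estimate $\xi_k$ of $\fs(0)$. It
projects $(\xi_k,0)$ onto $\epi\fs$ and raises the estimate up to the resulting
supporting hyperplane. The convergence is superlinear whenever the solution set
is nonempty and bounded, but the exact projection is not available from the
oracle.

The implementable counterpart is the separating plane algorithm of \cite{N97},
developed further in \cite{N06,N16}. Each oracle call supplies a point of
$\epi\fs$, which enlarges an inner approximation, and a function value, which may
raise $\xi_k$. The algorithm uses both at once. Raising $\xi_k$ is the only source
of progress in the conceptual algorithm, so doing it as early as possible looks
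harmless. It does, however, move the point which is being projected. Our question
is what this costs.

We have found no worst-case estimates for the separating plane algorithm in the
literature. Sublinear dimension-free upper estimates are known for Gilbert's
method of projecting a fixed point \cite{Gil} and for Neumaier's method
\cite{Neu}, which solves a related fractional subproblem. The known lower
estimates do not answer the question in fixed dimension. Those for general
first-order methods \cite{NY} and for Frank--Wolfe methods with memory \cite{Gar}
need a dimension comparable to the number of steps. The planar estimate of
\cite{Hal} concerns the Frank--Wolfe method without memory. The classical slow
example for Kelley's method \cite[Ch.~XV]{HUL} exploits the freedom to choose
among minimizers of the model. The algorithm studied here keeps all its cuts, and
its trial points are uniquely determined.

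We show that immediate revision changes the order of complexity. In the plane
the worst-case error after $k$ calls is exactly of order $k^{-2}$, and a single
function comes arbitrarily close to this order along a subsequence. In higher
fixed dimensions the worst-case rate approaches $k^{-1}$, and apart from a
logarithmic factor it never gets worse than that. For unrestricted dimension it
is $k^{-1/2}$, the optimal rate for first-order methods. Adding the descent test
of bundle methods \cite{HUL} makes the error decrease faster than any power of
$k$ in every fixed dimension.

The slow examples rest on a feedback. A trial point on a curved wall improves the
record by a tiny amount. This moves the next trial point along the wall, where the
same thing happens again. With two more variables a whole slow run fits between
two consecutive points of the wall. This nesting is similar in spirit to deformed
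products \cite{AZ} and to long regularization paths \cite{GJM}.

\section{Notations and Preliminaries}

We write $x\cdot y$ for the inner product, $x^{(i)}$ for coordinates and $e_i$
for coordinate vectors. We put $q(x)=\sqrt{1+\|x\|^2}$. The conjugate function is
$\fs(g)=\sup_x\{g\cdot x-f(x)\}$, and points of its epigraph are written as
$(\xi,g)\in\R\times E$. The letter $C$ denotes positive constants which may change
from line to line, and always $0<\eps<1$.

\begin{definition}
The class $\Fc_n$ consists of the finite convex functions on $\R^n$ which have a
minimizer in the unit ball and satisfy $\|g\|\le1$ and $\fs(g)\le\fs(0)+1$ for all
$g$ in the domain of $\fs$.
\end{definition}

The last two conditions bound the graph of $\fs$. They hold if $f$ is a supremum
of affine functions $c$ with $\|\nabla c\|\le1$ and $c(0)\ge f_\star-1$. For
$f\in\Fc_n$ we have $f(0)\le f_\star+1$.

The upper estimates use two counting lemmas. The first adapts Dudley's packing
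argument \cite{Dud}.

\begin{lemma}\label{plane}
Let $z_1,\dots,z_N$ lie in a disc of radius $1$ in the plane, let $h>0$, and let
vectors $s_j$ with $\|s_j\|\le3$ satisfy
\[
s_j\cdot(z_k-z_j)\le-h\quad(k>j),\qquad s_j\cdot(z_k-z_j)\le h/10\quad(k<j).
\]
Then $N\le1+Ch^{-1/2}$ with an absolute constant $C$.
\end{lemma}
\Proof
Every index $j<N$ has $\|s_j\|\ge h/2$. Consider those with $s/2<\|s_j\|\le s$,
where $s=3\cdot2^{-m}$. If there are any, then $t=h/s\le2$. Put
$\nu_j=s_j/\|s_j\|$, $b_j=z_j+\nu_j$ and $Q=\conv\{z_1,\dots,z_N\}$. Since
$\nu_j\cdot(z-z_j)\le t/5$ on $Q$, the distance from $b_j$ to $Q$ lies in
$[1-t/5,1]$. For two such indices
\[
\|b_j-b_k\|^2\ge4(\nu_j-\nu_k)\cdot(z_j-z_k)\ge4(t-t/5).
\]
The discs of radius $\sqrt t/4$ around the $b_j$ are therefore disjoint. They lie
in the ring where the distance to $Q$ differs from $1$ by at most $0.6\sqrt t$.
By Steiner's formula this ring has area at most $C\sqrt t$, so there are at most
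$C\sqrt{s/h}$ discs. Summation over $m\ge0$ completes the proof.
\EndProof

The second lemma uses the standard device of a basis of maximal volume.

\begin{lemma}\label{count}
Let $z_1,\dots,z_N$ and $w_1,\dots,w_N$ be vectors of $\R^r$ with norms at most
$K$, where $K\ge2$. Assume that
\[
w_j\cdot z_j=1,\qquad w_i\cdot z_j\le1\ \text{ for all }i,j,\qquad
w_i\cdot z_j\le0\ \text{ for }i<j .
\]
Assume also that for each $k>1$ there are a set $B_k\subset\{1,\dots,k-1\}$ with
at most $s$ elements and weights $\theta_i^k>0$ such that
$\sum_{i\in B_k}\theta^k_i\,w_i\cdot z_j>0$ for all $j<k$. Then
$N\le(C\log K)^s$, where $C$ depends only on $r$ and $s$.
\end{lemma}
\Proof
Let $I$ be an interval of indices. Call $i\in I$ \emph{flat} in $I$ if
$|w_i\cdot z_j|\le s$ for all $j\in I$ with $j\le i$. The first index of $I$ is
flat.

Every other $k\in I$ has a flat index in $B_k\cap I$. Indeed, the indices which
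precede $I$ contribute nonpositive terms at $z_j$ for $j\in I$. Hence
$\sum_{i\in B_k\cap I}\theta_i^k\,w_i\cdot z_j>0$ for all $j\in I$ with $j<k$. All
the products are at most $1$, so the index $i$ of largest weight in this sum has
$w_i\cdot z_j\ge-(s-1)$ for all these $j$.

Next we count the flat indices. Let $V_i$ be the largest absolute determinant of
$r$ vectors chosen among $e_1/K,\dots,e_r/K$ and the $z_j$ with $j\in I$,
$j\le i$. It is nondecreasing and lies in $[K^{-r},K^r]$. So $I$ splits into at
most $2r\log_2K+2$ parts on which $\lfloor\log_2V_i\rfloor$ is constant. Take one
part, and a basis $b_1,\dots,b_r$ which attains $V_i$ at its first index. By
Cramer's rule every $z_j$ of this part has coordinates in $[-2,2]$ in that basis.
A flat index $i$ of this part has $|w_i\cdot b_l|\le s$ for all $l$. For two flat
indices $i<j$ of this part,
\[
1\le(w_j-w_i)\cdot z_j\le2r\max_l|(w_j-w_i)\cdot b_l| .
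\]
The part thus has at most $(4rs+1)^r$ flat indices, and $I$ has at most
$\Phi=C\log K$ of them.

Put $B_1=\emptyset$, and let $T(t)$ be the greatest length of an interval $I$ with
$|B_k\cap I|\le t$ for all $k\in I$. Then $T(0)=1$. Deleting the flat indices of
such an interval leaves at most $\Phi$ intervals, each of which has the same
property with $t-1$. Hence $T(t)\le\Phi(1+T(t-1))$ and $N=T(s)\le(2\Phi)^s$.
\EndProof

\section{Separating Plane Algorithm}

We consider the algorithm with full memory, started at the origin. A known upper
bound $\Omega$ for $\fs(0)$ guarantees that the separating plane is never
vertical.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm 1.} The separating plane algorithm.

\smallskip
{\bf Data:} the oracle for $f$ and a number $\Omega\ge\fs(0)$. Put $x_0=0$,
obtain $g_0\in\partial f(0)$, and put $\xi_1=\fs(g_0)=-f(0)$. For $k=1,2,\dots$
perform the following two operations.

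\smallskip
{\bf Project.} Find the projection $(\xi_k^p,g_k^p)$ of $(\xi_k,0)$ onto
\[
D_k=\conv\{(\Omega,0),(\fs(g_0),g_0),\dots,(\fs(g_{k-1}),g_{k-1})\}
+\R_+\times\{0\},
\]
and take the trial point $x_k=-g_k^p/(\xi_k^p-\xi_k)$.

\smallskip
{\bf Support-Update.} Obtain $f(x_k)$ and $g_k\in\partial f(x_k)$, so that
$\fs(g_k)=g_k\cdot x_k-f(x_k)$. Put $\xi_{k+1}=\max\{\xi_k,-f(x_k)\}$.
}}
\end{center}

With $\epi\fs$ in place of $D_k$ this is the conceptual algorithm of \cite{N18}.
We call $\ell_k=-\xi_k$ the \emph{level} and $\delta_k=\ell_k-f_\star$ the
\emph{error}, and follow the run only while $\delta_k>0$.

\begin{definition}
$N_n(\eps)$ is the supremum of the number of indices $k$ with $\delta_k>\eps$,
over all $f\in\Fc_n$, all subgradient oracles for $f$ and all
$\Omega\in[\fs(0),\fs(0)+1]$.
\end{definition}

The \emph{cuts} are $c_{-1}\equiv-\Omega$ and $c_i(x)=f(x_i)+g_i\cdot(x-x_i)$ for
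$i\ge0$. The \emph{model} is $f_k=\max_{i<k}c_i$. We put
\[
m_k=f_k(x_k),\qquad q_k=q(x_k),\qquad u_k=(1,x_k)/q_k .
\]
Let $d_k$ be the distance from $(\xi_k,0)$ to $D_k$, and $\alpha_{jk}$ the angle
between $u_j$ and $u_k$. The vectors $v_i(\ell)=(\ell-c_i(0),-\nabla c_i)$ satisfy
$v_i(\ell)\cdot(1,x)=\ell-c_i(x)$. For the data in the definition of $N_n$ and
$f_\star\le\ell\le f(0)$, their first coordinates lie in $[-1,2]$, and so
$\|v_i(\ell)\|\le3$.

\begin{lemma}\label{basic}
For the data in the definition of $N_n$ the point $x_k$ is well defined, and the
following statements hold.
\begin{enumerate}
\item[(i)] There is a convex combination $a_k$ of at most $n+1$ cuts of the
model, all equal to $m_k$ at $x_k$, such that
\begin{equation}\label{aggr}
a_k(x)=\ell_k-d_k(1+x_k\cdot x)/q_k .
\end{equation}
In particular $m_k=\ell_k-d_kq_k$.
\item[(ii)] The point $x_k$ is the unique maximizer of $(\ell_k-f_k(x))/q(x)$, the
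maximum equals $d_k$, and $\delta_k\le\sqrt2\,d_k$.
\item[(iii)] For $1\le j<k$,
\begin{equation}\label{angle}
d_k+(\ell_j-\ell_k)/q_k\le d_j\cos\alpha_{jk} .
\end{equation}
\item[(iv)] For $1\le j<k$ we have $\sin\alpha_{jk}\ge d_k/3$.
\end{enumerate}
\end{lemma}
\Proof
The vector $y=(\xi_k^p-\xi_k,-g_k^p)$ is the point of least norm in
$\conv\{v_i(\ell_k):i<k\}+\R_+(1,0)$. It is nonzero, since every point of this set
has inner product at least $\delta_k$ with $(1,x^\star)$, where $x^\star$ is a
minimizer. Optimality gives $v_i(\ell_k)\cdot y\ge\|y\|^2$ for all $i<k$. For
$i=-1$ this shows that the first coordinate of $y$ is positive. Hence $x_k$ is
defined and $y=d_ku_k$. It also follows that $y$ is a convex combination of those
$v_i(\ell_k)$ for which equality holds. They lie in a hyperplane of $\R^{n+1}$, so
$n+1$ of them suffice. This proves (i).

By \eqref{aggr} and the Cauchy--Schwarz inequality,
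$\ell_k-f_k(x)\le\ell_k-a_k(x)\le d_kq(x)$, with equality throughout exactly at
$x=x_k$. Taking $x=x^\star$ in the unit ball completes (ii). Inequality
\eqref{angle} is $a_j(x_k)\le m_k$ divided by $q_k$. In particular
$\cos\alpha_{jk}>0$.

Finally $v_j(\ell_k)\cdot u_k\ge d_k$, and $v_j(\ell_k)\cdot u_j\le0$ because
$\ell_k\le f(x_j)$. Therefore
$d_k\le v_j(\ell_k)\cdot(u_k-u_j\cos\alpha_{jk})\le3\sin\alpha_{jk}$.
\EndProof

By (ii), multiplying $f$ and $\Omega$ by a positive number does not change the
trial points. Statements (i) and (ii) need only a minimizer in the unit ball.

We begin with unrestricted dimension. Here the classical arguments of \cite{Gil}
and \cite{NY} already give the answer.

\begin{theorem}\label{free}
$\eps^{-2}-1\le\sup_nN_n(\eps)\le18\,\eps^{-2}$.
\end{theorem}
\Proof
Parts (iii) and (iv) of Lemma \ref{basic} give
\[
d_{k+1}^{-2}-d_k^{-2}\ge d_{k+1}^{-2}\sin^2\alpha_{k,k+1}\ge1/9 .
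\]
Since $d_1\le3$, we obtain $\delta_k^2\le2d_k^2\le18/k$.

For the lower estimate let $n$ be the largest integer below $\eps^{-2}$. Take
$f(x)=\max\{x^{(1)},\dots,x^{(n)},-n^{-1/2}\}$, with an oracle which returns a
coordinate vector whenever possible. The point $x_k$ lies in the span of
$g_0,\dots,g_{k-1}$. For $k<n$ it has a zero coordinate, so $f(x_k)\ge0$. Hence
$\delta_n\ge n^{-1/2}>\eps$.
\EndProof

Call step $k$ \emph{long} if $f(x_k)\le\ell_k-d_kq_k/2$, and \emph{short}
otherwise. By Lemma~\ref{basic}(ii) a long step gives
$\delta_{k+1}\le\frac23\delta_k$. So at most $C\log(2/\eps)$ long steps have
$\delta_k>\eps$.

\begin{theorem}\label{upper2}
$N_2(\eps)\le C\eps^{-1/2}$.
\end{theorem}
\Proof
The sequence $d_k$ is nonincreasing. Divide the indices with $\delta_k>\eps$ into
intervals on which $d<d_k\le1.1d$, where $d=3\cdot1.1^{-m}$. Only values
$d\ge\eps/2$ occur. It suffices to show that one interval contains at most
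$Cd^{-1/2}$ short steps.

Let $i_0$ be the first index of the interval and $\ell=\ell_{i_0}$. By
\eqref{angle}, every $j$ in the interval has $u_j\cdot u_{i_0}\ge1/1.1$ and
$\ell-\ell_j\le0.1\,dq_j$. The points $z_j=u_j/(u_j\cdot u_{i_0})$ lie in the
plane tangent to the unit sphere at $u_{i_0}$, within distance $1$ of $u_{i_0}$.
They have the form $z_j=t_j(1,x_j)$ with $1\le t_jq_j\le1.1$.

On this plane consider the affine functions $\psi_i(z)=d-v_i(\ell)\cdot z$, whose
slopes are at most $3$. We have
\[
\psi_i(z_j)=d+t_j\,(c_i(x_j)-\ell).
\]
Thus $\psi_i(z_j)\le H_j:=\psi_j(z_j)\le7$ for all $i$. Also $\psi_i(z_j)\le0$ for
$i<j$, because $c_i(x_j)\le\ell_j-d_jq_j$. At a short step
$f(x_j)-\ell\ge-0.65\,dq_j$, which gives $H_j\ge d/4$.

Group the short steps by the condition $h\le H_j<1.1h$, where $h=1.1^{l}d/4$ and
$l\ge0$. Each group satisfies the assumptions of Lemma \ref{plane} with
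$s_j=\nabla\psi_j$. Since $h\le7$, it has at most $Ch^{-1/2}$ elements. Summation
over $l$ gives $Cd^{-1/2}$.
\EndProof

In any fixed dimension the number of steps is governed by the motion of the
level. To make this visible we also consider the \emph{delayed} algorithm. It has
a parameter $\beta\in(0,1)$ and differs from Algorithm 1 only in the update:
\begin{equation}\label{delay}
\ell_{k+1}=
\begin{cases}
f(x_k)&\text{if } f(x_k)\le\ell_k-\beta d_kq_k,\\
\ell_k&\text{otherwise.}
\end{cases}
\end{equation}
Parts (i)--(iii) of Lemma \ref{basic} hold for it with the same proof.

\begin{theorem}\label{uppern}
For every $n$ we have $N_n(\eps)\le C_n\,\eps^{-1}\log^{n+1}(2/\eps)$. On the same
data the delayed algorithm makes at most $C_{n,\beta}\log^{n+2}(2/\eps)$ steps with
$\delta_k>\eps$.
\end{theorem}
\Proof
We may assume $f_\star=0$, so that $|m_k|\le1$. Fix $\varkappa\in(0,1)$. Suppose
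that on an interval $I$ of indices with $\delta_k>\eps$ we have
\begin{equation}\label{regular}
f(x_j)-m_j\ge\varkappa d_jq_j\quad(j\in I),\qquad
a_k(x_j)>m_j\quad(j,k\in I,\ j<k).
\end{equation}
For $i,j\in I$ put
\[
z_j=\frac{(1,x_j,m_j)}{f(x_j)-m_j},\qquad w_i=(c_i(0),g_i,-1).
\]
These vectors have norms at most $K=2/(\varkappa\eps)$, and
$w_i\cdot z_j=(c_i(x_j)-m_j)/(f(x_j)-m_j)$. The cuts which precede $I$ are at most
$m_j$ at $x_j$. Dropping them from $a_k$ leaves a combination of at most $n+1$
vectors $w_i$ which is positive on the earlier $z_j$. Lemma \ref{count} therefore
applies, and $|I|\le C\log^{n+1}(2/\eps)$.

It remains to cover the run by such intervals. Let $j<k$,
$\alpha=\alpha_{jk}$ and $\Delta=\ell_j-\ell_k$. Formulas \eqref{aggr} and
\eqref{angle} give
\begin{align}
\frac{a_k(x_j)-m_j}{q_j}&=d_j-d_k\cos\alpha-\frac{\Delta}{q_j}\label{cover1}\\
&\ge d_j\sin^2\alpha-\Delta\Big(\frac1{q_j}-\frac{\cos\alpha}{q_k}\Big)
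\ge\sin\alpha\,(d_j\sin\alpha-\Delta).\label{cover2}
\end{align}
The last inequality holds because the bracket is the first coordinate of
$u_j-u_k\cos\alpha$, a vector of norm $\sin\alpha$.

For Algorithm 1 divide the indices into at most $6/\eps$ intervals on which
$\lfloor6/\delta_k\rfloor$ is constant. Within one of them, by Lemma \ref{basic},
\[
\Delta<\delta_j\delta_k/6\le d_jd_k/3\le d_j\sin\alpha ,
\]
so \eqref{cover2} is positive. A long step increases $6/\delta_k$ by at least $3$,
so only the last step of the interval can be long. After its removal
\eqref{regular} holds with $\varkappa=1/2$.

For the delayed algorithm every change of the level multiplies $\delta_k$ by at
most $1-\beta/\sqrt2$. So there are at most $C\log(2/\eps)$ changes. Between them
$\Delta=0$, and the first condition in \eqref{regular} holds with
$\varkappa=1-\beta$. The right side of \eqref{cover1} is positive unless
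$\alpha=0$ and $d_j=d_k$. In that case $x_k=x_j$ and $m_k=m_j$, which contradicts
$m_k\ge c_j(x_j)=f(x_j)>m_j$.
\EndProof

\section{Lower Estimates}

The functions below consist of an almost horizontal affine piece $F$ and of steep
pieces $F+w$. A trial point at which $F$ is active turns out to be the projection
of a point of a fixed line onto a polyhedron given by inequalities $w\le0$. The
level determines which point of the line is projected. We first construct
polyhedra on which this projection can be stopped at many places.

In the plane of the first two coordinates put
\[
\nu_\phi=(\sin\phi,-\cos\phi),\qquad t_\phi=(\cos\phi,\sin\phi),\qquad
P_\phi=(0,2)+\nu_\phi,
\]
\[
A_\phi(y)=\nu_\phi\cdot(y-P_\phi),\qquad S_\phi(y)=t_\phi\cdot(y-P_\phi).
\]
Thus $A_\phi$ and $S_\phi$ are the normal and tangential coordinates at the point
$P_\phi$ of a circle of radius $1$. We also regard them as functions on $\R^n$.
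For $\phi\in[0.2,0.3]$ and $\tau\in[0.4,0.7]$,
\begin{equation}\label{AS}
S_\phi(\tau e_1)=\tau\cos\phi-2\sin\phi,\qquad
A_\phi(\tau e_1)=\tau\sin\phi+2\cos\phi-1\in[1,1.2].
\end{equation}

\begin{lemma}\label{trap}
For every $r\ge1$ there is a constant $C$ such that, for all sufficiently small
$\eta>0$, the following objects exist in $\R^{2r}$: finitely many affine functions
(\emph{walls}) with maximum $W$, affine functions $\sigma_1,\dots,\sigma_M$
(\emph{markers}), points $p_j$ with $\|p_j\|\le2$ and numbers
$\tau_j\in[0.4,0.7]$, where $M\ge C^{-1}\eta^{-(1-2^{-r})}$. They have these
properties.
\begin{enumerate}
\item[(a)] Every wall and marker has gradient of norm at most $C$, and its
derivative in the second coordinate is at most $-1/2$. At the points $(y,0)$,
$y\in\R^2$, it differs from some $A_\phi$ with $\phi\in[0.2,0.3]$ by at most
$C\sqrt\eta\,(1+\|y\|)$. Moreover $W\ge A_{0.2}$ and $\sigma_j\le W+\eta$.
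\item[(b)] $W(p_j)\le0$, $\sigma_j(p_j)=\eta$, and $\sigma_i(p_j)\le0$ for
$i\ne j$.
\item[(c)] Let $x$ be the projection of $\tau e_1$ onto the polyhedron where some
of the walls and some of the markers other than $\sigma_j$ are nonpositive. If
$W(x)\le\eta$ and $|\tau-\tau_j|\le\frac12\|x-p_j\|$, then $x=p_j$.
\end{enumerate}
\end{lemma}
\Proof
Put $\rho=\sqrt\eta$ and $h=\Gamma\rho$, where the constant $\Gamma\ge900$ is fixed
below. Take all angles $\phi_i=0.2+ih$ in $[0.2,0.3]$, and write
$A_i,S_i,P_i,\nu_i$ for the corresponding objects. To each $i$ we attach a
\emph{block} of walls and markers.

For $r=1$ block $i$ consists of the wall $A_i$ and the marker $A_i+\eta$. Its point
is $P_i$ and its number is $2\tan\phi_i$.

For $r>1$ we use induction. Take the objects for $r-1$ and $\eta'=\rho$, and mark
them with primes. Write $x=(y,z,x')\in\R^2\times\R\times\R^{2r-3}$ and put
$Jx=(\sqrt2\,z,x')/\rho\in\R^{2r-2}$. Block $i$ has the walls
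\[
w_i^\pm=A_i\pm\frac h{10}\,(z-S_i),\qquad
A_i+\rho\,w'(Jx)\quad\text{for every wall }w',
\]
and the markers $A_i+\rho\,\sigma'_j(Jx)$. The walls $w_i^\pm$ vanish together
exactly on the affine subspace $H_i=\{A_i=0,\ S_i=z\}$. On it $\rho J$ is an
isometry onto $\R^{2r-2}$. The point $p_{ij}\in H_i$ and the number $\tau_{ij}$ of
a marker are defined by
\[
Jp_{ij}=p'_j,\qquad S_i(\tau_{ij}e_1)=\sqrt2\,\rho\,\tau'_j .
\]
Then $\|p_{ij}-(P_i,0)\|\le2\rho$ and $\tau_{ij}=2\tan\phi_i+O(\rho)$, which gives
the stated ranges.

There are at least $0.1/h$ blocks. The estimate for $M$ follows from
$\frac12+\frac12(1-2^{-(r-1)})=1-2^{-r}$. Property (a) follows from the formulas,
from its primed version and from $A_i=(w_i^++w_i^-)/2$. Every marker exceeds the
maximum of the walls of its own block by at most $\eta$.

The blocks do not interfere, in the following sense.
\begin{quote}
$(*)$ If $\|x-(P_i,0)\|\le9\rho$ and the walls of block $i$ are at most $\eta$ at
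$x$, then all walls and markers of the other blocks are negative at $x$.
\end{quote}
Indeed, let $l\ne i$ and $\Delta=|\phi_l-\phi_i|\in[h,0.1]$. Since $9\rho\le h/100$,
at $x$ we have
\[
A_l\le A_i-(1-\cos\Delta)+\Delta h/100\le A_i-0.48\Delta^2,\qquad
|z-S_l|\le1.02\Delta ,
\]
the second inequality being needed only for $r>1$. As $A_i\le\eta$, this gives
$w_l^\pm\le\eta-0.37h^2<0$. Any other function of block $l$ is smaller by at least
$0.48h^2$ than its counterpart in block $i$, which is at most $2\eta$. This proves
$(*)$. Property (b) holds within a block by construction, and across blocks
by~$(*)$.

We turn to (c). Let $p$ and $\bar\tau$ be the point and the number of the excluded
marker, and let $i$ be its block. By \eqref{AS} and the construction,
\[
\bar\tau e_1-p=\mu\nu_i+\zeta,\qquad 1\le\mu\le1.2,\qquad\|\zeta\|\le3\rho .
\]
By (b) the point $p$ lies in the polyhedron. The projection inequality and
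$\nu_i\cdot(x-p)=A_i(x)\le\rho^2$ give
\[
\|x-p\|^2\le(\tau e_1-p)\cdot(x-p)
\le\tfrac12\|x-p\|^2+1.2\rho^2+3\rho\|x-p\| .
\]
Hence $\|x-p\|\le7\rho$. By $(*)$, only constraints of block $i$ can be active
at~$x$.

If $r=1$, the only such constraint is $A_i\le0$. It must be active, since
$A_i(\tau e_1)>\eta$. Thus $x$ is the projection of $\tau e_1$ onto the line
$A_i=0$, and $\|x-p\|\le|\tau-\bar\tau|\le\frac12\|x-p\|$. So $x=p$.

If $r>1$, write $\tau e_1-x$ as a nonnegative combination of the gradients of the
active constraints. Let $\mu^\pm$ be the coefficients of $w_i^\pm$, and $\mu'$ the
sum of the remaining ones. We compare three components, using (a) for the primed
objects.
\begin{itemize}
\item The first coordinate of $x'$ gives $\mu'/2\le9\rho$.
\item The component along $\nu_i$ gives $\mu^++\mu^-+\mu'\ge1-4\rho-\eta$. So
$\mu^++\mu^-\ge1/2$ for small $\eta$.
\item The coordinate $z$ gives
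$\frac h{10}|\mu^+-\mu^-|\le9\rho+\sqrt2\,C'\mu'\le(9+26C')\rho$.
\end{itemize}
We fix $\Gamma>20(9+26C')$. Then $|\mu^+-\mu^-|<1/2$, so both $\mu^+$ and $\mu^-$
are positive and $x\in H_i$.

For $\tilde x\in H_i$ a direct computation gives
\[
\|\tilde x-\tau e_1\|^2=\text{const}+\rho^2\|J\tilde x-\tau'e_1\|^2,\qquad
\tau'=\frac{S_i(\tau e_1)}{\sqrt2\,\rho}.
\]
Hence $Jx$ is the projection of $\tau'e_1$ onto the polyhedron of those primed
constraints whose copies in block $i$ are imposed. If $p=p_{ij}$, then $\sigma'_j$
is not among them. Moreover $W'(Jx)\le\eta/\rho=\eta'$ and
\[
|\tau'-\tau'_j|\le|\tau-\bar\tau|/\rho\le\tfrac12\|Jx-p'_j\| .
\]
By induction $Jx=p'_j$, that is, $x=p$.
\EndProof

The markers let the function itself move the level from one stopping place to the
next.

\begin{theorem}\label{lower}
For every $n\ge2$ and all sufficiently small $\eps$,
\[
N_n(\eps)\ge C_n^{-1}\,\eps^{-(1-2^{-\lfloor n/2\rfloor})} .
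\]
In particular $N_2(\eps)=\Theta(\eps^{-1/2})$.
\end{theorem}
\Proof
Apply Lemma \ref{trap} with $r=\lfloor n/2\rfloor$. If $n$ is odd, the last
coordinate of every trial point will vanish, and we ignore it. Shrink the
configuration by the factor $100$: replace each wall or marker $w(x)$ by
$w(100x)$, and divide $p_j$ and $\tau_j$ by $100$. Properties (b) and (c) are
preserved, and the derivatives in the second coordinate are now at most $-50$. Put
\[
\kappa=\eta/1000,\qquad F(x)=-\kappa x^{(1)},\qquad
L_j=F(p_j)+\kappa\,q(p_j)^2/\tau_j\in[142\kappa,251\kappa].
\]
Number the markers so that $L_1\ge\dots\ge L_M$. Put $L_{M+1}=L_M$ and
$\gamma_j=(L_{j+1}-F(p_j))/\eta\in[0.1,0.3]$. Let $f$ be the maximum of the affine
pieces
\[
0,\quad F,\quad F+w\ \ (w\text{ a wall}),\quad F+\gamma_j\sigma_j,\quad
G(x)=10A_{0.2}(100x)-5,\quad\pm x^{(i)}-2000 .
\]
The oracle returns the gradient of an active piece. By (a), $f(0.02\,e_2)=0$ for
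small $\eta$, so $f_\star=0$. The last group of pieces only makes the solution set
bounded. All trial points considered below have norm at most $1300$, so these
pieces are never active.

\emph{The first two calls.} We have $G(0)>4$, while all other pieces are below $2$
at the origin. So $c_0=G$. Put
\[
R=\frac{L_1}{\kappa\sin0.2}\in[700,1300],\qquad\Omega=1000R-G(0).
\]
By Lemma \ref{basic}(ii), $x_1$ maximizes
$\min\{1000R,\,-1000\,\nu_{0.2}\cdot x\}/q(x)$, and so $x_1=-R\nu_{0.2}$. At this
point $G=-\Omega$, and all walls and markers are negative by (a). Therefore
$f(x_1)=F(x_1)=L_1$, $c_1=F$ and $\ell_2=L_1$.

\emph{The run at level $L_j$.} Suppose that $\ell_k=L_j$ and that the model
consists of $-\Omega$, $G$, $F$, some wall pieces and the marker pieces with
indices below $j$. Wherever $W\le\eta$ we have $G\le-4$. By (b) it follows that
$f_k(p_j)=F(p_j)$, so $d_k\ge\kappa q(p_j)/\tau_j\ge142\kappa$. On the other hand,
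\[
d_kq_k\le L_j-F(x_k)\le\kappa(251+\|x_k\|).
\]
Hence $\|x_k\|\le2$ and $d_k\le253\kappa$. There are two cases.

Suppose $W(x_k)>\eta$. Then $f(x_k)\ge F(x_k)+W(x_k)>L_j>m_k$, and
$\gamma_i\sigma_i(x_k)\le0.6\,W(x_k)$ for all $i$. So the level is unchanged and
the oracle returns a new wall piece. This can happen only finitely many times.

Suppose $W(x_k)\le\eta$. Then $G$ and $-\Omega$ are below $F$ at $x_k$. The piece
$F$ is active in the model at $x_k$. Otherwise all cuts in $a_k$ would have
derivative at most $-5$ in the second coordinate, whereas $\|\nabla a_k\|\le d_k$.
Thus all walls and markers present in the model are nonpositive at $x_k$, and
$d_kq_k=L_j-F(x_k)$. By \eqref{aggr}, the vector $\kappa e_1-d_kx_k/q_k$ is a
nonnegative combination of the gradients of those which vanish at $x_k$. This says
that $x_k$ is the projection of $\tau(x_k)e_1$ onto their polyhedron, where
\[
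\tau(x)=\frac{1+\|x\|^2}{L_j/\kappa+x^{(1)}} .
\]
We have $\tau(p_j)=\tau_j$, and $\|\nabla\tau\|\le4/140+5/140^2<1/2$ on the ball of
radius $2$. By (c), $x_k=p_j$. By (b), $f(p_j)=L_{j+1}$, and this value is attained
only by the piece $F+\gamma_j\sigma_j$. So this piece enters the model and the
level becomes $L_{j+1}$.

It follows that the algorithm visits all of $p_1,\dots,p_M$ while
$\delta_k\ge0.14\,\eta$. The coefficients of all pieces and the number $\Omega$ are
bounded by a constant $C$ depending only on $n$. After division by $C$ the data
are admissible in the definition of $N_n$. It remains to take $\eta=8C\eps$.
\EndProof

The function in Theorem \ref{lower} depends on $\eps$, whereas the superlinear
convergence in \cite{N18} is a statement about each individual function. The last
theorem shows that this property is lost as well. By Theorem \ref{upper2} we have
$\delta_k=O(k^{-2})$ in the plane, and this cannot be improved by any prescribed
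factor.

\begin{theorem}\label{single}
Let $\omega_k>0$ tend to zero. There are $f\in\Fc_2$ with a bounded solution set
and $f_\star=0$, and an oracle for $f$, such that Algorithm 1 with $\Omega=1$ has
$\delta_k\ge\omega_kk^{-2}$ for infinitely many $k$.
\end{theorem}
\Proof
We now use the arc $Q_\phi=\frac12(\sin\phi,1-\cos\phi)$, $0\le\phi\le1$, which
starts at the origin and has outer normal $\nu_\phi$. Put
$T_\phi(x)=\nu_\phi\cdot(x-Q_\phi)$, so that
$T_\phi(Q_\psi)=-\frac12(1-\cos(\phi-\psi))$.

The function $f$ is the supremum of $0$ and of affine pieces which are added in
stages. The oracle returns the gradient of the first active piece. Before each
stage we have finitely many \emph{old} pieces and angles
$0\le\psi<\psi'\le1$ with two properties. First, the old pieces are negative at
$Q_\phi$ for $\psi\le\phi\le\psi'$. Second, the algorithm applied to the maximum
of $0$ and the old pieces reaches the trial point $z=Q_\psi$, and all earlier trial
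points have positive values. Initially the old pieces are $(\pm x^{(i)}-2)/2$, the
angles are $0$ and $1$, and $z=x_0$.

\emph{The new pieces.} Fix $\phi_0\in(\psi,\psi')$. For a number $\kappa>0$ chosen
below, put
\[
b=\nu_{\phi_0}-\frac{T_{\phi_0}(z)}{1+Q_{\phi_0}\cdot z}\,Q_{\phi_0},\qquad
F(x)=\kappa\,b\cdot(Q_{\phi_0}-x).
\]
Since $Q_\phi\cdot t_\phi=\frac12\sin\phi$, for $\phi>0$ there is a unique
decomposition $b=\lambda_\phi Q_\phi+\mu_\phi\nu_\phi$. Put
$L_\phi=F(Q_\phi)+\kappa\lambda_\phi q(Q_\phi)^2$. Then for all $x$
\begin{equation}\label{ident}
L_\phi-F(x)=\kappa\lambda_\phi(1+Q_\phi\cdot x)+\kappa\mu_\phi T_\phi(x).
\end{equation}
In particular $L_{\phi_0}=F(z)$. The numbers $\lambda_\phi$, $\mu_\phi$ and
$L_\phi/\kappa$ do not depend on $\kappa$ and are positive at $\phi_0$. Choose
$s>0$ such that $\phi_0+2s\le\psi'$ and they remain positive on
$[\phi_0,\phi_0+2s]$. On this interval
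\[
\frac{dF(Q_\phi)}{d\phi}=-\frac{\kappa\lambda_\phi\sin\phi}4<0,\qquad
\frac{dL_\phi}{d\phi}=\kappa\Big(\frac{\lambda_\phi\sin\phi}4
-q(Q_\phi)^2\,\frac{2\mu_\phi+\lambda_\phi}{\sin\phi}\Big)<0 .
\]
The constants $C$ below depend only on the choices made so far.

We choose $\gamma>0$ small, then $K$ large, then an integer $M$ large. Put
$\kappa=\gamma/(KM^2)$ and $\phi_j=\phi_0+js/M$, and write
$Q_j,T_j,L_j,\lambda_j,\mu_j$ for the objects at $\phi_j$. The new pieces are $F$,
the walls $F+\gamma T_j$ for $0\le j\le M$, and the markers
\[
F+\tfrac12\gamma T_j+\zeta_j,\qquad
\zeta_j=L_{j+1}-F(Q_j)\in(0,C\kappa],\qquad0\le j<M .
\]
Their coefficients are $O(\gamma)$. We take $\gamma$ so small that they have slopes
and constant terms at most $1$ in norm, and stay below half the function value at
every trial point before $z$. The run up to $z$ is then unchanged.

For large $K$, marker $j$ is below $F$ at $Q_\phi$ whenever
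$|\phi-\phi_j|\ge s/M$. For large $M$ the old pieces and $-\Omega$ are below $F$ in
a fixed neighborhood of the arc $\psi\le\phi\le\psi'$. So the oracle returns $F$ at
$z$, and the level becomes $L_0$.

\emph{The run at level $L_j$.} Suppose that the model consists of $-\Omega$, $F$,
some old pieces, some walls and the markers with indices below $j$. Then
$f_k(Q_j)=F(Q_j)$, and hence $d_k\ge\kappa\lambda_jq(Q_j)$.

If wall $j$ is in the model, then $f_k\ge F+\kappa\mu_jT_j$, because
$0<\kappa\mu_j\le\gamma$. By \eqref{ident},
$L_j-f_k(x)\le\kappa\lambda_j(1+Q_j\cdot x)$, and Lemma \ref{basic}(ii) gives
$x_k=Q_j$.

If wall $j$ is missing, we claim that
\begin{equation}\label{deep}
T_j(x_k)>K^{-1/2}M^{-2}q_k .
\end{equation}
Let $\alpha$ be the angle between $(1,x_k)$ and $(1,Q_j)$. From
$L_j-F(x_k)\ge d_kq_k$ and \eqref{ident} we obtain
\[
\mu_jT_j(x_k)\ge\lambda_jq(Q_j)\,q_k(1-\cos\alpha).
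\]
Suppose that \eqref{deep} fails. Then $\alpha\le CK^{-1/4}/M$, and therefore
$\|x_k-Q_j\|\le CK^{-1/4}/M$. For $i\ne j$ and $\Delta=|\phi_i-\phi_j|\ge s/M$, and
for large $K$,
\[
T_i(x_k)\le T_j(x_k)-\tfrac12(1-\cos\Delta)+\Delta\|x_k-Q_j\|
\le-\frac{s^2}{8M^2}.
\]
So all other walls and markers are below $F$ at $x_k$, and $F$ is the only active
cut. By \eqref{aggr}, $b$ is parallel to $x_k$. This is impossible for large $M$,
since the angle between $b$ and the line through $0$ and $Q_\phi$ is bounded away
from zero on $[\phi_0,\phi_0+2s]$. Thus \eqref{deep} holds.

By \eqref{deep}, $\gamma T_j(x_k)>K^{1/2}\kappa q_k$. For large $K$ this exceeds
both $L_j-F(x_k)$ and every $2\zeta_i$. Hence $f(x_k)>L_j$, and every marker is
below the largest wall at $x_k$. The level is unchanged, and a wall or an old piece
which was missing enters the model.

After finitely many steps, therefore, $x_k=Q_j$. If $j<M$, the oracle returns
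marker $j$ and the level becomes $L_{j+1}$. The stage ends when $x_k=Q_M$. All
pieces are negative at $Q_\phi$ for $\phi_0+s\le\phi\le\phi_0+2s$, so the next stage
can start with these two angles. At this index $k\ge M$ and
\[
\ell_k=L_M\ge\frac{\gamma}{CKM^2}\ge\frac{\gamma}{CK}\,k^{-2}.
\]
We take $M$ so large that $\omega_k\le\gamma/(CK)$ for all $k\ge M$.

Let $f$ be the supremum of $0$ and the pieces of all stages. By the choice of
$\gamma$, later stages preserve the values and subgradients already used. So the
run on $f$ is the one described. The arcs are nested and have a common point in
the unit disc, at which $f=0$. Hence $f_\star=0$, $f\in\Fc_2$ and
$\delta_k=\ell_k$. The four initial pieces make the solution set bounded.
\EndProof

\section*{Conclusion}

The separating plane algorithm does not inherit the superlinear convergence of
its conceptual version. It is optimal in order when the dimension is
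unrestricted, but its worst-case convergence is sublinear in every fixed dimension
$n\ge2$. The exponent of $1/\eps$ in its complexity is exactly $1/2$ in the plane
and tends to $1$ as the dimension grows. The cause is the immediate use of small
improvements of the record: the test \eqref{delay} leaves the projections and cuts
as they are and makes the complexity polylogarithmic.

For $n\ge3$ we have not determined the exponent exactly. Our results place it
between $1-2^{-\lfloor n/2\rfloor}$ and $1$. The lower estimates concern
Algorithm~1 as stated. Whether the additional cuts of \cite{N16} remove the effect
remains open.

\begin{thebibliography}{99}
\bibitem{N18} E.A. Nurminski. A conceptual conjugate epi-projection algorithm of
convex optimization: superlinear, quadratic and finite convergence.
arXiv:1801.08011, 2018.
\bibitem{N97} E.A. Nurminski. Separating plane algorithms for convex optimization.
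\emph{Math. Programming} 76 (1997), 373--391.
\bibitem{N06} E.A. Nurminski. A separating plane algorithm with limited memory for
convex nonsmooth optimization. \emph{Numerical Methods and Programming} 7 (2006),
133--137.
\bibitem{N16} E.A. Nurminski. Multiple cuts in separating plane algorithms. In
\emph{Discrete Optimization and Operations Research}, LNCS 9869, Springer, 2016,
430--440.
\bibitem{Gil} E.G. Gilbert. An iterative procedure for computing the minimum of a
quadratic form on a convex set. \emph{SIAM J. Control} 4 (1966), 61--80.
\bibitem{Neu} A. Neumaier. OSGA: a fast subgradient algorithm with optimal
complexity. \emph{Math. Programming} 158 (2016), 1--21.
\bibitem{NY} A.S. Nemirovsky, D.B. Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem{Gar} D. Garber. Revisiting Frank--Wolfe for polytopes: strict
complementarity and sparsity. arXiv:2006.00558, 2020.
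\bibitem{Hal} J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, S. Pokutta.
Lower bounds for Frank--Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
\bibitem{HUL} J.-B. Hiriart-Urruty, C. Lemar\'echal. \emph{Convex Analysis and
Minimization Algorithms II}. Springer, 1993.
\bibitem{AZ} N. Amenta, G.M. Ziegler. Deformed products and maximal shadows of
polytopes. \emph{Contemporary Mathematics} 223 (1999), 57--90.
\bibitem{GJM} B. G\"artner, M. Jaggi, C. Maria. An exponential lower bound on the
complexity of regularization paths. \emph{J. Comput. Geom.} 3 (2012), 168--195.
\bibitem{Dud} R.M. Dudley. Metric entropy of some classes of sets with
differentiable boundaries. \emph{J. Approx. Theory} 10 (1974), 227--236.
\end{thebibliography}

\end{document}
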